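# Can the saddle points of a complex landscape be erased?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of a random landscape counts its saddle points without asking whether they are large features or small wrinkles. We ask how much the energy of a mixed spherical model in $N$ dimensions must be changed, in the uniform norm, to remove them. For any polynomial covariance and any fixed $0<\alpha<\frac12$, we prove that with overwhelming probability a change of $O(\sqrt N\log N)$ removes all saddles having at least $\alpha N$ downward and $\alpha N$ upward directions. For any fixed $\epsilon>0$, a change of $\epsilon N$ leaves only stationary points with a bounded number of downward or of upward directions. Conversely, if all interactions have degree at least three, removing the saddles of any one fixed index requires, with high probability, a change of order $N$. The removal works by inflating the sphere from a point, during which the index of a saddle fixes the speed of its energy. It controls the values of the modified function, but not its gradient.

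&nbsp;

Much of what is known about high-dimensional random landscapes comes from counting their stationary points, sorted by energy and by index, the number of downward directions [1–4]. Nearly all of these points are saddles with extensively many downward and upward directions. A count gives the same weight to a mountain pass and to a ripple. For minima one tells the two apart by the height of the surrounding barriers. Here we look for the corresponding distinction among saddles.

The question is sharpest in the mixed spherical models. In a pure model, an extensive index fixes the energy density of a saddle. In a mixed model, saddles of one index are spread over an extensive range of energy [3, 4]. Kent-Dobias found with replicas that some of them form correlated clusters even when the equilibrium states do not, and proposed that they become the correlated low-lying states as the mixture is varied [5]. Nothing in the count prevents such saddles from being features of extensive height. Would *any* of them survive if we could reshape the landscape by a subextensive amount?

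Earlier work does not decide this. The second moment method gives the typical number of minima and of saddles of fixed index in pure models [6, 7], and establishes deep wells in nearly pure ones [8]. The arrangement of stationary points around one another has been computed with replicas [9, 10]. The average Euler characteristic is known [3, 11], but it describes one level at a time. Removing stationary points by a uniformly small change is a studied problem in topology [12], solved for discrete functions on surfaces [13]. In high dimension, persistent homology gives lower bounds on the change needed, but does not construct the new function.

In this paper we construct it. We show that saddles whose index is far from both ends of its range can all be removed together at subextensive cost, however numerous or correlated they are. We then show that, in models with no linear or quadratic term, saddles of each fixed index cannot be.

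Let $f(q)=\sum_{p\geq1}f_pq^p$ be a polynomial of degree at least two with nonnegative coefficients. For independent standard Gaussian couplings $J$, define on $\mathbb R^N$

$$
H(x)=\sum_p\frac{\sqrt{f_p}}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}J_{i_1\cdots i_p}x_{i_1}\cdots x_{i_p},
\qquad
\mathbb E\,H(x)H(x')=Nf\Big(\frac{x\cdot x'}N\Big).
\tag{1}
$$

The landscape is the restriction of $H$ to the sphere $M=\{|\sigma|^2=N\}$, of dimension $n=N-1$. Its values are of order $N$. The $3+s$ models of [5] have $f(q)=\frac12(\lambda q^3+(1-\lambda)q^s)$.

A Morse function is a smooth function whose stationary points are nondegenerate. Given $1\le k\le n/2$, call a Morse function on $M$ *plain* if it has no stationary point with index in $[k,n-k]$. The cost of erasing those saddles is

$$
\Delta_k=\inf\Big\{\max_M|g-H| : g\text{ is plain}\Big\}.
\tag{2}
$$

It is nonincreasing in $k$.

**Theorem 1.** *Fix $f$ and $A>0$. Each of the following bounds holds with probability at least $1-e^{-AN}$ for all large $N$.*

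*(a) For fixed $k\geq2$, $\ \Delta_k\le CN\sqrt{(\log k)/k}$, where $C=C(f,A)$.*

*(b) For fixed $0<\alpha<\frac12$, $\ \Delta_{\lceil\alpha N\rceil}\le C\sqrt N\log N$, where $C=C(f,A,\alpha)$.*

**Theorem 2.** *Suppose $f_1=f_2=0$. There is $c=c(f)>0$ such that for each fixed $k\geq1$, outside an event of probability exponentially small in $N$, every Morse function uniformly within $cN/k^6$ of $H$ has a stationary point of index exactly $k$.*

When $f_1=f_2=0$, and so in every $3+s$ model with $s>3$, the two theorems give

$$
\Delta_{k_N}/N\to0\ \text{ in probability}\quad\Longleftrightarrow\quad k_N\to\infty .
\tag{3}
$$

Since $A$ is arbitrary, Theorem 1 survives conditioning on any event of probability $e^{-O(N)}$. Unlike the count of saddles, it does not distinguish typical samples from exponentially rare ones.

The reason for Theorem 1 is that one number plays two roles. If $x$ is stationary on the sphere of radius $|x|$, then $\nabla H(x)=-\mu x$ for some $\mu$, which to leading order is the *stability* of [5]. The Hessian on that sphere is $B(x)+\mu$, where $B(x)$ is the restriction of $\nabla^2H(x)$ to $x^\perp$. The bulk spectrum of $B$ is the same everywhere on the sphere, so the index determines $\mu$. But $\mu$ is also the rate at which the energy of the stationary point falls as the sphere is inflated. Saddles are born in pairs of equal energy and adjacent index, and saddles of adjacent index never acquire an appreciable relative speed.

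Moving outward from the origin with uniform control of $B$ is the idea behind Subag's optimization algorithm [14]. We apply it to all stationary points at once, which needs a quantitative form of that control. Standard bounds on the norms of Gaussian tensors give, for each $A$, a constant $L$ such that with probability at least $1-e^{-2AN}$,

$$
\|\nabla^jH(x)\|_{\rm op}\le LN^{1-j/2}\qquad(|x|^2\le N,\ j=1,2,3).
\tag{4}
$$

Let $\lambda_1(x)\le\dots\le\lambda_n(x)$ be the eigenvalues of $B(x)$. Let $\rho$ be the semicircle law on $[-2,2]$, and let $\gamma_j\in[-2,2]$ be its $j/n$ quantile.

**Lemma 3.** *In cases (a) and (b) of Theorem 1, with $k=\lceil\alpha N\rceil$ in the latter, put $\xi=C\sqrt{(\log k)/k}$ and $\xi=C(\log N)/\sqrt N$ respectively. For large $N$, with probability at least $1-e^{-AN}$,*

$$
\big|\lambda_j(x)-\gamma_j\sqrt{f''(|x|^2/N)}\big|\le\xi
\qquad(0<|x|^2\le N,\ \ k-1\le j\le n-k+2).
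$$

*Proof.* Write $x=r\sigma$. Under (4), both terms on the left are Lipschitz in $(r,\sigma/\sqrt N)$ with a constant independent of $N$. To see this for $\lambda_j$, compare two tangent spaces by the rotation taking one point to the other. It therefore suffices to treat a net of mesh $1/k$, with at most $(3k)^{N+1}$ points. At a fixed point, $B(x)$ is distributed as $\sqrt{f''(r^2)n/N}\,W$, where $W$ is a GOE matrix with density proportional to $e^{-n\operatorname{Tr}W^2/4}$. We use the bound $\mathbb P(\|W\|>2+s)\le2e^{-ns^2/4}$ [15].

Let $\nu$ be the empirical law of the eigenvalues $y_i$ of $W$. We claim that for every $A'$ there is $C$ with

$$
\mathbb P\Big(\sup_y\big|(\nu-\rho)(-\infty,y]\big|>C\frac{\log n}{\sqrt n}\Big)\le e^{-A'n\log n}.
\tag{5}
$$

This follows from the usual Coulomb gas argument [16]. The eigenvalue density is $e^{\mathcal E}/Z_n$, with $\mathcal E=\frac12\sum_{i\ne j}\log|y_i-y_j|-\frac n4\sum_i y_i^2$. Recall that $\int\log|y-y'|\,d\rho(y')\le y^2/4-1/2$, with equality on $[-2,2]$. Jensen's inequality with respect to $\rho^{\otimes n}$ gives $\log Z_n\geq-\frac38n^2-Cn$.

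Now bound $\log|y|$ above by $\log|y+i/n|$, which raises the potential of $\rho$ by at most $1/n$, and expand around $\rho$. This gives

$$
\mathcal E\le-\tfrac38n^2-\tfrac12n^2D^2+Cn\log n,
\qquad
D^2=\int_0^\infty|\hat\nu(s)-\hat\rho(s)|^2e^{-s/n}\frac{ds}s .
$$

Integrating over $[-n,n]^n$ shows that $\|W\|\le n$ and $D^2\le C(\log n)/n$ with the required probability. Esseen's smoothing inequality bounds the supremum in (5) by $C\int_0^n|\hat\nu-\hat\rho|\,ds/s+C/n$. The range $s<n^{-2}$ contributes $O(1/n)$. The rest is at most $CD\sqrt{\log n}$ by Cauchy–Schwarz. This proves (5).

The quantile function of $\rho$ is Lipschitz away from $0$ and $1$, so (5) and a union bound give case (b).

In case (a), (5) shows that the $j$th eigenvalue, truncated to $[-2,2]$, is $\gamma_j+o(1)$ uniformly in $j$. The quantity $\Xi=(\sum_i(|y_i|-2)_+^2)^{1/2}$ is 1-Lipschitz in the Frobenius norm, and has median at most $3$ by the bound on $\|W\|$. Hence $\mathbb P(\Xi>3+s)\le e^{-ns^2/4}$, and with the required probability $\Xi\le C\sqrt{\log k}$ on the whole net. For $k-1\le j\le n-k+2$, truncation moves the $j$th eigenvalue by at most $\Xi/\sqrt{k-1}$. ∎

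The rest of Theorem 1 is deterministic. Call $j$ a *possible index* of a stationary point if its Hessian has at most $j$ negative and at most $n-j$ positive eigenvalues. At a nondegenerate point this is just the index.

**Proposition 4.** *Let $2\le k\le n/2$ and $\delta>0$. Let $h_t$, $0\le t\le1$, be a smooth family of functions on $M$ with $h_0=0$. Let $v_0(t)\le\dots\le v_n(t)$ be smooth, with $\int_0^1(v_{j+1}-v_j)\,dt<\delta$ for every $j$. Suppose that whenever $j$ is a possible index of a stationary point $c$ of $h_t$,*

$$
\begin{aligned}
\partial_th_t(c)&>v_j(t)-\delta&&\text{if }j\geq k-1,\\
\partial_th_t(c)&<v_j(t)+\delta&&\text{if }j\le n-k+1.
\end{aligned}
\tag{6}
$$

*Then some plain function is uniformly within $8\delta$ of $h_1$.*

To deduce Theorem 1, take $h_t(\sigma)=H(t^2\sigma)$. At a stationary point with $t>0$ we have $\partial_th_t=-2t^3N\mu$. A possible index $j$ satisfies $\lambda_j\le-\mu\le\lambda_{j+1}$, where $\lambda_0=-\infty$ and $\lambda_{n+1}=\infty$. Set

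$$
v_j(t)=2t^3N\gamma_{\bar\jmath}\sqrt{f''(t^4)},
$$

where $\bar\jmath$ is the integer in $[k-1,n-k+2]$ nearest to $j$. Consecutive quantiles differ by $O(N^{-2/3})$, so Lemma 3 gives the hypotheses with $\delta=CN(\xi+N^{-2/3})$. At $t=0$, (6) holds because $\partial_th_t$ and all the $v_j$ vanish. Therefore $\Delta_k\le8\delta$, which is Theorem 1.

The difficulty in Proposition 4 is that stationary points may be born and destroyed exponentially many times, so we cannot afford any loss per event. We will carry a plain function along the family while preserving a fixed list of inequalities. The first tool lowers a function along a disc of small dimension, and creates only stationary points of small index.

**Lemma 5.** *Let $g$ be smooth, and let $D$ be an embedded closed disc of dimension $j<n$ containing no stationary point of $g$. Suppose that $g>e^-$ on an open neighborhood $O$ of $D$ and $g<e^+$ on $\partial D$, where $e^-<e^+$. Then there is a smooth $g'\le g$, equal to $g$ outside $O$, with $g'>e^-$ on $O$ and $g'<e^+$ on $D$. Each stationary point of $g'$ either has a neighborhood on which $g'=g$, or has at least $n-j-1$ positive Hessian eigenvalues.*

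*Proof.* Choose $e\in(e^-,e^+)$ with $g<e$ on $\partial D$. Take a closed tube $D\times\{|y|\le r\}\subset O$ so thin that it contains no stationary point of $g$, and that $g<e$ over $\partial D$. Put $\varphi=g-e-\Lambda|y|^2$. For large $\Lambda$ it is negative on the boundary of the tube.

Take a smooth $\Theta$ that vanishes on $(-\infty,0]$ and satisfies $0\le\Theta'\le1$ and $\Theta(s)>s-(e^+-e)$. Set $g'=g-\Theta(\varphi)$ in the tube and $g'=g$ elsewhere. Then $\min(g,e)\le g'\le g$, and $g'<e^+$ on $D$.

At a stationary point in the tube, $dg=\Theta'(\varphi)\,d\varphi$. This forces $\varphi>0$, so $\Lambda|y|^2\le C$ and $|d\varphi|\le C\sqrt\Lambda$. Thus $\Theta'(\varphi)\geq1/(C\sqrt\Lambda)$, with constants independent of $\Lambda$. The $y$ directions annihilated by $d\varphi$ form a space of dimension at least $n-j-1$. On it the Hessian of $g'$ is $(1-\Theta')\nabla^2g+2\Lambda\Theta'$, which is positive for large $\Lambda$. ∎

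Fix heights $e_i=e_0+5\delta i$ for $i\in\mathbb Z$. Given $\eta\in[\delta,2\delta]$, surround each with a *floor* $a_i=e_i-\eta$ and a *ceiling* $b_i=e_i+\eta$. Any two of these floors and ceilings are at least $\delta$ apart. Say that a function $G$ is *tracked* if there is a plain $g$ such that, for all $i$,

$$
g<e_i\ \text{ on }\{G\le a_i\},\qquad g>e_i\ \text{ on }\{G\geq b_i\}.
\tag{7}
$$

Only finitely many $i$ matter. By compactness, (7) is stable under uniformly small changes of $G$, $g$ and $\eta$. It implies $|g-G|<7\delta$.

The next lemma says that a function remains tracked if stationary values only enter the intervals $[a_i,b_i]$. Points of low index may also leave through a floor, and points of high index through a ceiling.

**Lemma 6.** *Let $G_t$ and $\eta(t)$ depend smoothly on $t$ in a compact interval, and let each $G_t$ have finitely many stationary points. Suppose that every stationary point $c$ of $G_t$ satisfies the following.*

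*(i) If $G_t(c)=a_i(t)$, then either $\partial_t(G-a_i)\geq0$ in a neighborhood of $(t,c)$, or $c$ is nondegenerate of index at most $k-2$.*

*(ii) If $G_t(c)=b_i(t)$, then either $\partial_t(G-b_i)\le0$ in a neighborhood of $(t,c)$, or $c$ is nondegenerate of index at least $n-k+2$.*

*If the first function of the family is tracked, so is the last.*

*Proof.* The tracked times form an open set. It suffices to show that $t_0$ is tracked if there are tracked times $t<t_0$ arbitrarily close to it. Write $G,a_i,b_i$ for the values at $t_0$. Choose $\epsilon<\delta/4$ so that any stationary value within $2\epsilon$ of a floor or ceiling equals it.

Let $\Phi_T$ be the flow of $\psi(G)\nabla G$. Here $\psi$ is smooth, negative on each $(a_i-\epsilon,a_i+\epsilon)$, positive on each $(b_i-\epsilon,b_i+\epsilon)$, and zero elsewhere. As $T\to\infty$ the compact sets $\Phi_T\{G\le a_i\}$ decrease. Their intersection consists of the points whose whole backward orbit stays in $\{G\le a_i\}$, and so equals

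$$
\mathcal L_i=\{G\le a_i-\epsilon\}\cup\bigcup_cD_c .
$$

The union is over stationary points with $G(c)=a_i$, and $D_c$ consists of $c$ and the gradient lines descending from it as far as height $a_i-\epsilon$. In the same way $\Phi_T\{G\geq b_i\}$ decreases to a compact set $\mathcal U_i$. It is enough to find a plain $g'$ with

$$
g'<e_i\ \text{ on }\mathcal L_i,\qquad g'>e_i\ \text{ on }\mathcal U_i,
\tag{8}
$$

because $g'\circ\Phi_T$ is then plain and satisfies (7) for large $T$.

Call $c$ exceptional if the first alternative in (i) fails. Then $D_c$ is a disc of dimension at most $k-2$. If $c$ is not exceptional, then for $t<t_0$ close to $t_0$ we have $G_t-a_i(t)\le G-a_i$ on a fixed neighborhood of $c$. A gradient line loses a definite amount of height in leaving that neighborhood, so continuity gives $G_t\le a_i(t)$ on the rest of $D_c$ too. Continuity also gives $G_t\le a_i(t)$ on $\{G\le a_i-\epsilon\}$, and $G_t\geq b_{i-1}(t)$ on $O_i=\{|G-a_i|<2\epsilon\}$. The mirror statements hold at the ceilings.

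Take such a $t$ that is tracked, by a function $g$. After composing $g$ with a diffeomorphism near the identity, we may assume that it has no stationary point on any exceptional disc. We have $g>e_{i-1}$ on $O_i$, and $g<e_i$ on $\mathcal L_i$ except perhaps in the interiors of the exceptional discs.

Apply Lemma 5 to these discs, in disjoint neighborhoods inside $O_i$, with $e^-=e_{i-1}$ and $e^+=e_i$. This harms no inequality on $\mathcal U_l$, since $O_i$ meets $\mathcal U_l$ only when $l\le i-1$. Treat the ceilings by applying Lemma 5 to $-g$. The result satisfies (8), and each of its stationary points has at least $n-k+1$ Hessian eigenvalues of one strict sign. A $C^2$-small Morse perturbation is plain and still satisfies (8). ∎

We will apply this to a function with the same stationary points as $h_t$, each moved to the height that its index predicts for time $1$. Moving stationary values according to index is Smale's rearrangement [17], which we use in the following form.

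**Lemma 7.** *Let $Z$ be the descending gradient, in some metric, of a function with finitely many stationary points. Let $P$ be a set of these points such that no flow line descends from a point of $P$ to a stationary point outside $P$. Then there is a smooth $\chi$ with $Z\chi\le0$ that equals $0$ near $P$ and $1$ near the other stationary points.*

*Proof.* Let $\mathcal A$ be the set of points whose backward limit is in $P$, and $\mathcal R$ the set whose forward limit is not in $P$. They are disjoint. A limit of flow lines is a broken flow line, and once a broken line visits $P$ all its later breaks lie in $P$. So both sets are closed. Take a smooth $\psi:M\to[0,1]$ equal to $0$ near $\mathcal A$ and $1$ near $\mathcal R$.

For large $T$, every orbit segment of duration $T$ starts where $\psi=1$ or ends where $\psi=0$. Otherwise a limit of such segments would be a line with at least one break, starting outside $\mathcal R$ and ending outside $\mathcal A$, which is impossible. Let $\chi(x)$ be the average of $\psi$ over the segment starting at $x$. Then $TZ\chi$ is the final value of $\psi$ minus its initial value, which is nonpositive. Near each fixed point, $\chi=\psi$. ∎

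We also need the genericity theorem of Cerf theory [18; 19, Chapter I]. After an arbitrarily $C^\infty$-small perturbation, a one-parameter family of functions on a closed manifold is Morse except at finitely many interior times. At each of these it has one degenerate point, where a pair with indices $j$ and $j+1$ is born or dies. Give that point the index $j+\frac12$. For a generic family of metrics, no gradient line at any time descends from a stationary point to one of strictly larger index.

*Proof of Proposition 4.* A possible index remains possible in a limit, so by compactness (6) is stable under small perturbations of the family. Add a small linear function to every $h_t$, and then make the family and the metrics generic. We may assume that $h_0$ has just a minimum and a maximum, and that $h_1$ has changed by less than $\delta$. Let $Z_t$ be the descending gradient of $h_t$, and put

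$$
\tau_j(t)=\int_t^1v_j(s)\,ds,\qquad \eta(t)=(1+t)\delta .
$$

Then $0\le\tau_{j+1}-\tau_j<\delta$.

Call $G$ *admissible* at time $t$ if $G-h_t$ is locally constant near the stationary points of $h_t$, and $Z_tG<0$ at all other points. Such a $G$ has the same stationary points and Hessians as $h_t$. The admissible functions at a given time form a convex set.

When $h_t$ is Morse, call an admissible $G$ a *forecast* if $G-h_t=\tau_j(t)$ at each stationary point of index $j$. Forecasts exist. Take $\chi_j$ from Lemma 7, with $P$ the set of points of index at most $j$, and form

$$
G_t=h_t+\tau_0(t)+\sum_{j=0}^{n-1}\big(\tau_{j+1}(t)-\tau_j(t)\big)\chi_j .
\tag{9}
$$

The straight path between two forecasts at the same time is constant near all stationary points. By Lemma 6 with $\eta$ held fixed, if one forecast is tracked then all are. In that case call $t$ *good*. Time $0$ is good, since its forecasts are plain and track themselves. At time $1$ the function $h_1$ is a forecast. It remains to show that goodness propagates forward.

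First let $t_0$ be a Morse time, and freeze the $\chi_j$ chosen at $t_0$. Then (9) remains a forecast for $t$ near $t_0$. Indeed, the $\chi_j$ are locally constant on a neighborhood of the stationary points, and $Z_tG_t<0$ is an open condition on its compact complement. At a stationary point of index $j$,

$$
\partial_t(G-a_i)=\partial_th-v_j+\delta,\qquad
\partial_t(G-b_i)=\partial_th-v_j-\delta .
$$

So (6) gives the hypotheses of Lemma 6. By compactness, goodness propagates across every closed interval of Morse times.

Now let a pair with indices $j,j+1$ be born or die at $(t_0,c_0)$. In constructing $\chi_j$ at $t_0$, we may include $c_0$ in $P$ or leave it out. Formula (9) then gives two families $G_t^-$ and $G_t^+$, admissible for $t$ near $t_0$. Near $c_0$ they equal $h_t+\tau_j$ and $h_t+\tau_{j+1}$ respectively.

There are finitely many such events, so we may choose $e_0$ at the outset so that none of the values $G^\pm_{t_0}(c_0)$ is a floor or ceiling at its time $t_0$. For $t$ near $t_0$ the pair then touches no floor or ceiling, and Lemma 6 applies to both families across $t_0$. On the side of $t_0$ where the pair is absent, both families are forecasts. On the other side, a forecast has the stationary values of $G_t^-$ with the point of index $j+1$ raised. Equivalently, it has those of $G^+_t$ with the point of index $j$ lowered.

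The interval $[G^-_{t_0}(c_0),G^+_{t_0}(c_0)]$ is shorter than $\delta$, so it contains no ceiling or contains no floor. Suppose it contains no ceiling. At a fixed time near $t_0$, Lemma 6 then applies to the straight paths from $G_t^-$ to a forecast and from a forecast to $G_t^+$, since the one value that moves is rising and meets no ceiling. At a birth, follow $G^-$ across $t_0$ and then move to a forecast. At a death, move from a forecast to $G^+$ and then follow it across $t_0$. If the interval contains no floor, exchange $G^-$ and $G^+$, so that the moving value falls.

Thus time $1$ is good. Some plain function is within $7\delta$ of the perturbed $h_1$, and within $8\delta$ of the original. ∎

We turn to the saddles that cannot be erased, and assume from here on that $f_1=f_2=0$. We look for a nearly stationary point whose stability is slightly above the marginal value $\mu_{\rm m}=2\sqrt{f''(1)}$, and whose Hessian has $k$ isolated negative eigenvalues. Its spectrum then has a gap around zero.

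We use a second moment calculation that fixes the stability but leaves the energy free. Belius and Schmidt showed that this choice makes the moments of the number of local maxima match on the exponential scale for every mixture [20]. We need a strict and uniform version of their inequality, and prove it here.

For $0<\varepsilon\le1$ and $|\mu-\mu_{\rm m}|\le1$, set

$$
w(\sigma)=\exp\Big(-\frac{|\nabla H(\sigma)+\mu\sigma|^2}{2\varepsilon}\Big),
\qquad
K(q)=\frac{\mathbb E\,w(\sigma)w(\sigma')}{(\mathbb Ew)^2},
\qquad q=\frac{\sigma\cdot\sigma'}N .
$$

Let $\mathcal K(I)$ be the integral of $K$ over pairs with $q\in I$. Integrals over $M$ use the uniform probability measure.

**Lemma 8.** *For every sufficiently small $q_0>0$ there is $c_0=c_0(f,q_0)>0$ with the following property. If $\varepsilon\le c_0$ and $|\mu-\mu_{\rm m}|\le c_0$, then for large $N$,*

$$
K(q)\le C_\varepsilon e^{Nq^2/2}\quad\text{for }|q|\le q_0,
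\qquad
\mathcal K(|q|\geq q_0)\le e^{-c_0N}.
$$

*Proof.* Let $Y,Y'$ be the gradients at $\sigma,\sigma'$, with independent Gaussian noise of variance $\varepsilon$ added to each coordinate. Then $K$ is their joint density at $(-\mu\sigma,-\mu\sigma')$ divided by the product of the marginal densities. Put $\phi=f'(1)+\varepsilon$ and

$$
\kappa=\frac{f'(q)}\phi,\quad b=\frac{f''(q)}\phi,\quad\beta=\frac{f''(1)}\phi,\quad
x=\frac{1+\kappa}{1+q},\quad y=\frac{1-\kappa}{1-q}.
$$

The covariance of $Y$ is $\phi(I+\beta\sigma\sigma^T/N)$, and its cross covariance with $Y'$ is $\phi(\kappa I+b\,\sigma'\sigma^T/N)$. Each direction perpendicular to both points contributes a factor $(1-\kappa^2)^{-1/2}$ to $K$.

In the plane of the two points, the combinations that are odd under the reflection exchanging them are evaluated at zero, and are independent of the even ones. The even ones are $\sqrt{2N}\,(\sigma\pm\sigma')\cdot(Y\pm Y')/|\sigma\pm\sigma'|^2$. Both are evaluated at $-\mu\sqrt{2N}$, and their covariance is

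$$
\phi\begin{pmatrix}2x+\beta+b&\beta-b\\ \beta-b&2y+\beta+b\end{pmatrix}.
$$

For $0\le q<1$, and for small $|q|$, this gives $K\le C_\varepsilon(1-\kappa^2)^{-N/2}e^{NF}$, where

$$
F=\frac{\mu^2}\phi\Big(\frac1{\beta+1}-\frac1{\beta+z}\Big),
\qquad
z=\frac{2xy+b(x+y)}{x+y+2b}.
\tag{10}
$$

In terms of $S=xy$ and $\omega=\kappa/q$,

$$
z-1=\frac{(S-1)(\omega+b)}{S+\omega+(1+\omega)b}.
\tag{11}
$$

Near $q=0$ we have $\kappa=O(q^2)$ and $z-1=O(|q|^3)$, uniformly in $\varepsilon$. This proves the first bound.

The overlap has density $O(\sqrt N)(1-q^2)^{(N-3)/2}$. So for $q\geq0$ the density of $\mathcal K$ is at most $C_\varepsilon\sqrt Ne^{(N-3)\Psi}$, with $\Psi=F-\frac12\log S$. We show that $\Psi<0$ when $0<q<1$, $\varepsilon=0$ and $\mu=\mu_{\rm m}$.

Write $\langle\cdot\rangle$ for the average over $p$ with weights $pf_p/f'(1)$. Then $\kappa=\langle q^{p-1}\rangle$, $b=\langle(p-1)q^{p-2}\rangle$ and $\beta=\langle p-1\rangle$. Define $m\geq2$ by $\kappa=q^m$. Jensen's inequality gives $\beta\geq m$. Applied to the concave function $-u\log u$ at $u=q^{p-1}$, it also gives $b\le m\omega$.

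Now $z$ increases with $b$, and it is always at most $(x+y)/2\le m$. Also $F=\int_1^z4\beta(\beta+u)^{-2}du$, and the integrand decreases in $\beta$ when $\beta\geq u$. We may therefore replace $b$ by $m\omega$ and then $\beta$ by $m$. By (11),

$$
F\le\frac{4m}{m+1}\,\frac{S-1}{S+m+S/\omega+m\omega}
\le\frac{4m}{m+1}\,\frac{S-1}{(\sqrt S+\sqrt m)^2}
\le\frac{S-1}{S+1}<\frac12\log S .
$$

The third inequality holds because $1<S\le m$ and $(\sqrt S+\sqrt m)^2/(S+1)$ decreases on $[1,m]$.

Next consider a sequence along which $(q,\varepsilon,\mu)\to(1,0,\mu_{\rm m})$. Then $x\to1$, both $b$ and $\beta$ tend to $\beta_0=f''(1)/f'(1)\geq2$, and $\liminf y\geq\beta_0$. If $y\to\infty$ then $\Psi\to-\infty$. If $y\to y_0<\infty$, then (10) gives

$$
\Psi\to\int_1^{y_0}\Big(\frac{2\beta_0}{(\beta_0+u)^2}-\frac1{2u}\Big)du<0 .
$$

By compactness there is $c_1>0$ such that $\Psi\le-2c_1$ on $[q_0/2,1)$ whenever $\varepsilon$ and $|\mu-\mu_{\rm m}|$ are at most $c_1$. Hence $\mathcal K([q_0/2,1])\le e^{-c_1N}$ for large $N$.

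Negative overlaps are controlled by positive ones. For every $j$, the integral $\iint q^jw(\sigma)w(\sigma')$ is the squared norm of $\int w(\sigma)(\sigma/\sqrt N)^{\otimes j}$, and so is nonnegative. For odd $j$ this implies

$$
q_0^j\,\mathcal K([-1,-q_0])\le(q_0/2)^j\,\mathcal K([0,q_0/2])+\mathcal K([q_0/2,1]).
$$

The first bound of the lemma gives $\mathcal K([0,q_0/2])=O(\sqrt N)$. Taking $j=c_1N/(2\log(1/q_0))+O(1)$ finishes the proof. ∎

To produce the isolated eigenvalues, we weight each point by the likelihood ratio of a spiked random matrix, whose second moment is familiar from detection problems [21]. We use two standard facts.

First, subtracting $\theta>1$ times an independent projection of fixed rank $k$ from a GOE matrix sends its $k$ lowest eigenvalues to $-\theta-1/\theta$, while the next tends to $-2$ [22].

Second, a $d\times d$ corner $Q$ of a Haar orthogonal matrix of size $N$ has density $O(N^{d^2/2})\det(I-QQ^T)^{(N-2d-1)/2}$ [23]. Since $\det(I-QQ^T)\le e^{-\|Q\|_F^2}$, it follows that

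$$
\mathbb E\,e^{N\|Q\|_F^2/2}\le N^{C_d}.
\tag{12}
$$

The same holds for a corner of a Haar matrix of size $N-1$.

*Proof of Theorem 2.* Let $\theta=1+c_2/k$, where $c_2=c_2(f)$ is small enough that $\theta^2\le5/4$ and will be fixed below. Put

$$
d=\theta+\theta^{-1}-2\asymp k^{-2},\qquad
\mu=(2+d/2)\sqrt{f''(1)},\qquad
\iota=k(\theta^2-1)\le3c_2 .
$$

With $\hat B=B/\sqrt{f''(1)}$, and $V$ a uniformly random orthonormal $k$-frame in $\sigma^\perp$, define

$$
X(\sigma,V)=-\tfrac12N\theta\operatorname{Tr}V^T\hat B(\sigma)V,
\qquad
\ell(\sigma)=\mathbb E_V\,e^{X-Nk\theta^2/4}.
$$

Then $\mathbb E\ell=1$, and tilting the law by $\ell$ subtracts $\theta VV^T$ from $\hat B$. By (12),

$$
\mathbb E\ell^2=\mathbb E_{V,V'}e^{N\theta^2\|V^TV'\|_F^2/2}\le N^{C_k}e^{\iota N/2}.
$$

Call $\sigma$ a *candidate* if all of the following hold:

- $|\nabla H(\sigma)+\mu\sigma|\le2\sqrt{\varepsilon N}$;
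- $\ell(\sigma)\le e^{\iota N}$;
- $k$ eigenvalues of $\hat B(\sigma)$ are at most $-2-3d/4$, and the others are at least $-2-d/4$.

The matrix $B(\sigma)$ is independent of $\nabla H(\sigma)$. Under the law tilted by $w(\sigma)\ell(\sigma)$, each condition has probability tending to one when $\varepsilon$ is small. For the first, $\nabla H+\mu\sigma$ is Gaussian with covariance at most $\varepsilon I$ and mean of norm $O(\varepsilon\sqrt N)$. The second follows from Markov's inequality and the bound on $\mathbb E\ell^2$, and the third from [22]. Hence $\mathcal Z=\int w\ell\,\mathbf 1_{\rm candidate}\,d\sigma$ satisfies $\mathbb E\mathcal Z\geq\frac12\mathbb Ew$.

In $\mathbb E\mathcal Z^2$, consider first the pairs with $|q|\le q_0$. For frames $V,V'$ at $\sigma,\sigma'$, write

$$
a=\frac{V^T\sigma'}{\sqrt N},\quad a'=\frac{V'^T\sigma}{\sqrt N},\quad R=V^TV',\quad
\Omega=|a|^2+|a'|^2+\|R\|_F^2 .
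$$

Differentiating (1) gives

$$
\operatorname{Cov}(X,X')=\frac{N\theta^2}{4f''(1)}\Big[2f''(q)\|R\|_F^2+4f'''(q)\,a^TRa'+f''''(q)|a|^2|a'|^2\Big].
$$

Since $|a|$, $|a'|$ and $\|R\|_{\rm op}$ are at most one, $|a^TRa'|\le\Omega/3$ and $|a|^2|a'|^2\le\Omega/2$. At $q=0$ the bracket is therefore at most $(8f_3+12f_4)\Omega\le\frac43f''(1)\Omega$. So $\operatorname{Cov}(X,X')\le N(\frac5{12}+C|q|)\Omega$, with $C=C(f)$.

Tilting by $w(\sigma)w(\sigma')$ is the same as conditioning on $(Y,Y')=-\mu(\sigma,\sigma')$. This cannot increase the variance of $X+X'$. To find the mean, apply the inverse covariance of $(Y,Y')$ to $-\mu(\sigma,\sigma')$. By symmetry the result is $(\alpha_1\sigma+\alpha_2\sigma',\,\alpha_1\sigma'+\alpha_2\sigma)$. Because $Y$ and $Y'$ are independent and nondegenerate at $q=0$, we have $\alpha_1=O(1)$ and $\alpha_2=O(|q|)$, uniformly in $\varepsilon$. The conditional mean of $X$ is then

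$$
-\frac{N\theta|a|^2}{2\sqrt{f''(1)}}\Big[(\alpha_1q+\alpha_2)f'''(q)+2\alpha_1f''(q)\Big]=O(N|q|\,|a|^2),
$$

and likewise for $X'$.

Fix $q_0=q_0(f)$ so small that the two means and $\operatorname{Cov}(X,X')$ add up to at most $N\Omega/2$. Take $c_0$ from Lemma 8, let $\varepsilon\le c_0$, and fix $c_2$ so that $2\iota\le c_0$ and $|\mu-\mu_{\rm m}|\le c_0$. Since $\operatorname{Var}X=Nk\theta^2/2$, the pairs with $|q|\le q_0$ contribute at most $C_\varepsilon\mathbb E\,e^{N(q^2+\Omega)/2}$ to $\mathbb E\mathcal Z^2/(\mathbb Ew)^2$. Here $q^2+\Omega$ is the squared norm of the overlap matrix of two independent $(k+1)$-frames, so (12) bounds this by a power of $N$. The other pairs contribute at most $e^{2\iota N}e^{-c_0N}\le1$. By Cauchy–Schwarz, a candidate exists with probability at least $N^{-C_k}$.

We raise this probability by concentration, a device due to Frieze [24]. By Gaussian isoperimetry, outside an exponentially unlikely event $J$ is within Euclidean distance $\sqrt{\varepsilon N}$ of couplings that have a candidate $\sigma$. Such a change of couplings moves $\nabla H$ by $O(\sqrt{\varepsilon N})$ and $\nabla^2H$ by $O(\sqrt\varepsilon)$.

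Consider $h=H/N$ on the sphere rescaled to unit radius, and put $\zeta=d\sqrt{f''(1)}/8$. For small $\varepsilon$, the Hessian of $h$ at $\sigma$ has $k$ eigenvalues below $-\zeta$ and the rest above $\zeta$, and the gradient is $O(\sqrt\varepsilon)$. By (4), third derivatives along unit speed geodesics are bounded by some $L'=L'(f)\geq\zeta$.

Let $r=\zeta/L'$ and $u=\zeta r^2/30\asymp k^{-6}$. Choose $\varepsilon$ so that the gradient is at most $u/r$. Let $D$ and $D'$ be the geodesic discs of radius $r$ at $\sigma$ tangent to the negative and positive eigenspaces. Measuring heights from $h(\sigma)$, Taylor's formula gives

$$
h\le u\ \text{ on }D,\qquad h\le-9u\ \text{ on }\partial D,\qquad
h\geq-u\ \text{ on }D',\qquad h\geq9u\ \text{ on }\partial D'.
$$

Let $g$ be Morse with $|g-h|\le u$. Choose regular values $s_-\in(-8u,-2u)$ and $s_+\in(2u,8u)$. There are inclusions of pairs

$$
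(D,\partial D)\subset\big(\{g\le s_+\},\{g\le s_-\}\big)\subset\big(M\setminus\partial D',\,M\setminus D'\big).
$$

The composite is nonzero on $k$th homology, because $D$ crosses $D'$ transversally at exactly one point. The middle pair therefore has nonzero $k$th homology, and $g$ has a stationary point of index $k$. ∎

What does this say about barriers? If $\Delta>\Delta_k$, then for every $e$ a regular sublevel set of a plain function lies between $\{H\le e\}$ and $\{H\le e+2\Delta\}$. That set has no homology in degrees $k$ through $n-k$. So every cycle of such a dimension lying below height $e$ bounds a chain lying below $e+2\Delta$. This is the analog for saddles of the barrier around a minimum, and in the range of Theorem 1(b) it is $O(\sqrt N\log N)$.

High dimension and smoothness alone would not give this. A quadratic form with equally many eigenvalues $+1$ and $-1$ satisfies (4), yet its sphere of minima bounds nothing until the maximum is reached. What matters in the spherical models is that the index fixes the stability at every radius.

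Several questions remain. The powers of $k$ in our two theorems do not match, and we have no matching lower bound for $\sqrt N\log N$. Our construction also gives no control of the gradient of the new function, so it leaves open whether correlated saddles steer gradient descent, a possibility raised in [5]. It does show that a landscape can have the same free energy density at every temperature, and the same extensive barriers between any two configurations, without having those saddles at all.

We have shown that in spherical models with polynomial covariance, all saddles with many downward and many upward directions can be erased together by a subextensive change of the energy. When the interactions have degree at least three, saddles of each fixed index resist any such change. In those models the stationary points forced by the landscape at extensive resolution have a bounded number of downward or of upward directions, and the bound grows without limit as the resolution is refined.
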